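# The Sample Cost of Per-Step Risk Aversion in Finite Model Classes: A Threshold at Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives such as the mean-volatility measure risk through the per-step reward, in the hope that they are no harder to learn than the expected return. We determine how far this holds in an arbitrary finite class $\mathcal P$ of discounted transition models, with general states, finitely many actions and known reward laws. Suppose that, for every known bounded reward, an $\alpha$-optimal risk-neutral policy can be learned in $\mathcal P$ from $O(\alpha^{-2})$ episodes. We show that, for a fixed discount factor, any fixed Lipschitz function of $d$ bounded per-step moments can then be globally optimized to accuracy $\epsilon$ from $\tilde O(\log|\mathcal P|\cdot\epsilon^{-\max\{2,d/2\}})$ episodes. The exponent is optimal in the worst case. Thus four moments never change the risk-neutral exponent, while five can. For mixtures of $k$ per-step CVaRs with levels below the discount factor, the optimal exponent is $\max\{2,k\}$. The algorithm calls the risk-neutral learner $O(\log|\mathcal P|)$ times as a black box, and is not claimed to be computationally efficient. Already for the mean-volatility, the factor $\log|\mathcal P|$ cannot in general be removed. For the variance of the return, no such reduction exists.

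**Keywords:** Reinforcement Learning, Risk Aversion, Reward Volatility, Black-Box Reductions, Sample Complexity.

## Introduction

The reward-volatility [2] is the variance of the per-step reward under the discounted occupancy measure. Once the mean reward of a policy is known, penalizing its volatility amounts to transforming the rewards. This suggests that whatever can be learned in the risk-neutral setting can also be learned in the risk-averse one, at about the same cost.

Eldowa's thesis [1] examines this expectation for particular algorithms. It proves that an actor-critic method reaches an approximate stationary point of the mean-volatility, up to the critic's approximation error, with the same order of samples as its risk-neutral counterpart. It also introduces the *factored method*, which evaluates a policy through two moments of the reward. Among the directions it leaves open are the reuse of samples, more powerful learners, and the extension to the semi-deviation and the Conditional Value at Risk (CVaR).

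Behind these directions is a question about learning problems rather than algorithms. *If all we know about a class of environments is that risk-neutral learning is possible in it, how many samples does a globally optimal risk-averse policy require?*

The obvious approach is to run the risk-neutral learner once for every guess of the mean on a grid. This worsens the exponent of $1/\epsilon$. It is not clear that the runs can share their data, since different guesses may require exploring different parts of the environment.

### Contributions

We answer the question for finite model classes $\mathcal P$ and known reward laws. We make no linearity, coverage or mixing assumption. The risk-neutral learner is a black box, but it must accept every known bounded reward.

Suppose that this learner needs $O(\alpha^{-2})$ episodes for accuracy $\alpha$. The table gives the resulting exponent of $1/\epsilon$, for a fixed discount factor $\gamma$ and fixed risk parameters. Our upper bounds also contain a factor $\log|\mathcal P|$ and logarithms of $1/\epsilon$.

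| Per-step criterion | Grid search | Our upper bound | Our lower bound |
|---|---|---|---|
| Mean-volatility | $5/2$ | $2$ | matching |
| Mean-volatility of $k$ reward streams | $2+k/2$ | $\max\{2,(k+1)/2\}$ | matching |
| Mixture of $k$ CVaRs | $2+k$ | $\max\{2,k\}$ | matching, for levels below $\gamma$ |

The second row is a case of a general result: every Lipschitz function of $d$ bounded moments has exponent at most $\max\{2,d/2\}$. We also obtain the upper bound $2$ for the absolute semi-deviation and the semi-variance. The lower bounds hold for all learners, on classes that depend on $\epsilon$ and have size polynomial in $1/\epsilon$.

The main idea is to use the risk-neutral learner to search for errors in a model. One random reward tests the model against all the relevant reward transformations at once. The accuracy this test requires is governed by a factorization norm of the optimal value functions, and the threshold at four moments comes from their convexity.

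### Outline

- Chapter 1 reviews earlier work, and Chapter 2 formulates the problem.
- Chapter 3 presents the reduction and a general bound on its sample complexity.
- Chapter 4 applies the bound to specific criteria (Theorem 4.1).
- Chapter 5 shows that the exponents are optimal (Theorem 5.1), that the factor $\log|\mathcal P|$ is needed (Theorem 5.2), and that the return variance admits no such reduction (Proposition 5.1).

## Chapter 1. Risk Aversion via Risk-Neutral Learning

### 1.1 Per-Step Reward Approaches

Penalizing the variability of the reward stream goes back at least to [3]. For the mean-volatility, [4] alternates between estimating the mean and solving a risk-neutral problem, and [5] develops such reductions for further risk measures. With a known model, [6] finds a global optimum by searching over a scalar pseudo-mean. The finite-sample guarantees of [1] concern policy evaluation and stationary points.

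### 1.2 Guarantees Under Structural Assumptions

The closest reduction we know is [7], which treats optimized certainty equivalents of the return. It needs either an optimistic oracle or a policy optimization oracle with an exploratory start distribution, in both cases for an augmented MDP. Our learner only has to return a good policy in the original environment.

In tabular MDPs, all weightings of several objectives can be learned at the rate $\epsilon^{-2}$ [8, 9]. Reward-free guarantees are also available under Bellman eluder conditions [10] and in terms of decision-estimation coefficients [11, 12]. These results start from a structural parameter of the class, and where they apply they can be sharper than ours. We start from the risk-neutral sample complexity itself.

### 1.3 Tools

We use potential-based shaping [13], the use of value functions as witnesses against a model [14], the median in a metric space [15], tempered posteriors [16], and the $\gamma_2$ factorization norm (see [17]). The exponent $1/2-3/(2k)$ in Lemma 4.1 is familiar from the approximation of zonoids [18, 19]. That subject also suggested the ridge functions in our lower bound.

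## Chapter 2. Problem Setting

### 2.1 Models and Sample Complexity

The state space $\mathcal S$ is a standard Borel space. The action set $\mathcal A$ is finite, and the available actions may depend on the state. The discount factor $\gamma\in(0,1)$ and the initial distribution $\mu_0$ are known. The transition kernel $P$ is an unknown member of a known finite class $\mathcal P$, with $|\mathcal P|\ge2$. All functions are assumed measurable.

Policies may be randomized and history-dependent. The occupancy measure of a policy $\pi$ is
$$\rho_P^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t).$$
We write $\rho(f)$ for $\int f\,d\rho$. For a bounded reward $r(s,a)$, let $J_P^*(r):=\sup_\pi\rho_P^\pi(r)$. Then $J_P^*(r)=\mu_0(V_{P,r})$, where the normalized optimal value function satisfies
$$V_{P,r}(s)=\max_a\big[(1-\gamma)r(s,a)+\gamma PV_{P,r}(s,a)\big].\tag{2.1}$$

We use three standard facts. The occupancy measures form a convex set. Each of them is attained by a stationary policy. Finally, every bounded $W:\mathcal S\to\mathbb R$ satisfies
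$$\rho_P^\pi(W-\gamma PW)=(1-\gamma)\mu_0(W).\tag{2.2}$$

An *episode* starts from $\mu_0$ and ends with probability $1-\gamma$ after each transition. As in the sampling scheme of [1, Section 5.1], the last next state is observed before the restart. The last transition therefore has $(s,a)\sim\rho_P^\pi$ and $s'\sim P(\cdot|s,a)$.

A *per-step criterion* is a known function $\eta(\rho)$ of a probability measure on $\mathcal S\times\mathcal A$. Put $\eta_P^*:=\sup_\pi\eta(\rho_P^\pi)$.

Let $N_\eta(\epsilon)$ be the least number of episodes from which some learner, under every $P\in\mathcal P$ and with probability at least $3/4$, returns a policy $\pi$ with $\eta(\rho_P^\pi)\ge\eta_P^*-\epsilon$. The *risk-neutral complexity* $N_0(\alpha)$ is the supremum of this number, at accuracy $\alpha$, over the linear criteria $\rho\mapsto\rho(r)$ with $|r|\le1$.

### 2.2 The Criteria

The per-step reward $R$ lies in $[-1,1]$ and has a known law given $(s,a)$. Expectations $\mathbb E_\rho$ are taken with $(s,a)\sim\rho$. We consider three families.

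**(M) Moment criteria.** Here $\eta(\rho)=G(\rho(\phi))$, where $\phi$ maps $\mathcal S\times\mathcal A$ to the unit ball of $\mathbb R^d$, $d\ge2$, and $G$ is Lipschitz on that ball. No convexity is assumed.

The main example is the mean-volatility of $k$ reward streams $R\in[-1,1]^k$:
$$\eta(\rho)=\sum_{i=1}^k\big(\mathbb E_\rho R_i-\lambda\,\mathrm{Var}_\rho R_i\big),\qquad\lambda>0.\tag{2.3}$$
It depends on $d=k+1$ moments, namely the $\mathbb E_\rho R_i$ and $\mathbb E_\rho\|R\|_2^2$. For $k=1$ it is the objective of [1, 2], and the two moments are those of the factored method. Adding penalties on the third and fourth central moments of a scalar reward gives $d=4$.

**(S) Downside criteria.** Here $\eta(\rho)=\mathbb E_\rho R-\lambda\,\mathbb E_\rho(\mathbb E_\rho R-R)_+^p$. We allow $p=1$ (absolute semi-deviation) and $p=2$ (semi-variance).

**(C) CVaR mixtures.** For levels $0<\tau_1<\dots<\tau_k<1$ and weights $\omega_i>0$, let $\eta=\sum_i\omega_i\mathrm{CVaR}_{\tau_i}(R)$. By [20],
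$$\eta(\rho)=\max_{y\in[-1,1]^k}\rho(r_y),\qquad r_y(s,a):=\sum_i\omega_i\Big(y_i-\frac{\mathbb E[(y_i-R)_+\mid s,a]}{\tau_i}\Big).\tag{2.4}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Chapter 4 they depend only on $d$ and the Lipschitz constant of $G$, or on the parameters of (S) or (C). In Chapter 5 they may also depend on $\gamma$ and $\lambda$.

## Chapter 3. A General Bound for the Reduction

### 3.1 Certificates

Let $\mathcal V$ be a finite family of bounded functions on $\mathcal S$. We write $\mathrm{fac}(\mathcal V)\le\Gamma$ if there is a map $b$ from $\mathcal S$ to a Euclidean space such that
$$\sup_s\|b(s)\|_2\le\Gamma,\qquad\text{and every }V\in\mathcal V\text{ equals }\langle a_V,b(\cdot)\rangle\text{ for some }\|a_V\|_2\le1.$$
This is the $\gamma_2$ norm of the matrix $(V(s))_{V,s}$. Lemma A.1 lists the rules we need for it.

**Assumption 3.1.** *For given $\epsilon\in(0,1/2]$ and $L,\Gamma\ge1$, the criterion satisfies $|\eta(\rho)-\eta(\rho')|\le L\|\rho-\rho'\|_1$. Moreover, for every kernel $Q$ there is a finite set $\mathcal R$ of bounded rewards, called a certificate, such that:*

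1. *any probability measure $\rho$ with $\rho(r)\le J_Q^*(r)+\epsilon$ for all $r\in\mathcal R$ has $\eta(\rho)\le\eta_Q^*+L\epsilon$;*
2. *$\mathrm{fac}\{V_{Q,r}:r\in\mathcal R\}\le\Gamma$.*

This is a property of the criterion and does not involve $\mathcal P$. We verify it in Chapter 4.

### 3.2 The Algorithm

The algorithm keeps a probability vector $w$ on $\mathcal P$ and summarizes it by a *median kernel* $Q$, defined separately at each pair $x=(s,a)$. For $P'\in\mathcal P$, let $\delta_{P'}(x)$ be the least $t$ such that
$$w\{P'':\|P''(\cdot|x)-P'(\cdot|x)\|_1\le t\}>1/2.$$
Set $Q(\cdot|x):=P'(\cdot|x)$ for the first $P'$ that minimizes $\delta_{P'}(x)$. The kernel $Q$ need not belong to $\mathcal P$.

The parameters are
$$\epsilon_0:=(1-\gamma)\epsilon,\quad B:=\Gamma\sqrt{2\log(512\Gamma/\epsilon_0)},\quad\alpha:=\frac{\epsilon_0}{16B},\quad M:=\Big\lceil\frac{128}{\alpha^2}\Big\rceil,\quad T:=\lceil512\log|\mathcal P|\rceil.\tag{3.1}$$

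**Algorithm 3.1** Risk-Averse Learning by Random Probes

```
 1: Initialize: w uniform on the model class.
 2: for t = 1, ..., T do
 3:    Q   = the median kernel of w.
 4:    π_t = a stationary policy that is ε-optimal for η in the model Q.
 5:    b   = the map given by Assumption 3.1 for Q.
 6:    Draw a vector σ of independent fair signs.
 7:    W(s) = <σ, b(s)>, clipped to [-B, B].
 8:    π'_t = the output of the risk-neutral learner, run in the true
              environment with reward (W - γQW)/(2B) and accuracy α.
 9:    Run M new episodes with π_t and M with π'_t.
       Keep the last transition of each.
10:    Multiply each w(P') by the square root of the likelihood
       of these transitions under P'. Normalize w.
11: end for
12: Output: π_t, with t drawn uniformly from {1, ..., T}.
```

Likelihoods are taken with respect to $\sum_{P'\in\mathcal P}P'(\cdot|s,a)$. The kernel $Q$ depends on $w$ only through the collection of subsets of weight above $1/2$. Hence only finitely many kernels and rewards can occur, and the choices above raise no measurability issue.

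### 3.3 Analyzing One Round

Fix a round, and condition on the past. Define
$$\ell_\pi(W):=\gamma\,\rho_P^\pi(PW-QW),\qquad e(\pi):=\rho_P^\pi\big(\|P-Q\|_1\big),$$
where $\|P-Q\|_1$ is viewed as a function of $(s,a)$. The functional $\ell_\pi$ is integration against a signed measure of total mass at most $e(\pi)\le2$ in absolute value. By (2.2),
$$\rho_P^\pi(W-\gamma QW)=(1-\gamma)\mu_0(W)+\ell_\pi(W).\tag{3.2}$$

Call the round *good* if both of the following hold:

- $e(\pi_t)\le\epsilon_0$;
- $\ell_\pi(V_{Q,r})\le\epsilon_0$ for every policy $\pi$ and every $r\in\mathcal R$.

Otherwise call it *bad*.

**Lemma 3.1.** *In a good round, $\eta(\rho_P^{\pi_t})\ge\eta_P^*-3L\epsilon$.*

*Proof.* By (2.1), $(1-\gamma)r\le V_{Q,r}-\gamma QV_{Q,r}$. Integrating and using (3.2) gives $\rho_P^\pi(r)\le J_Q^*(r)+\epsilon$ for all $\pi$ and all $r\in\mathcal R$. Therefore $\eta_P^*\le\eta_Q^*+L\epsilon$.

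Next, let $|f|\le1$, and let $W$ be the normalized value function of $\pi_t$ in $Q$ for the reward $f$. Since $\pi_t$ is stationary, its Bellman equation turns (3.2) into
$$(1-\gamma)\rho_P^{\pi_t}(f)=(1-\gamma)\rho_Q^{\pi_t}(f)+\ell_{\pi_t}(W).$$
As $|W|\le1$, we get $\|\rho_P^{\pi_t}-\rho_Q^{\pi_t}\|_1\le\epsilon$. Thus $\eta(\rho_P^{\pi_t})\ge\eta_Q^*-\epsilon-L\epsilon$, and the claim follows. □

The next lemma shows that one call to the learner can expose a bad round, however large the certificate is.

**Lemma 3.2.** *In a bad round, $\max\{e(\pi_t),e(\pi'_t)\}\ge2\alpha$ with probability at least $3/64$.*

*Proof.* This is immediate if $e(\pi_t)>\epsilon_0$. Otherwise $\ell_\pi(V_{Q,r})>\epsilon_0$ for some $\pi$ and $r$. Apply $\ell_\pi$ to each coordinate of $b$, and call the resulting vector $x$. By Cauchy–Schwarz, $\|x\|_2>\epsilon_0$.

Let $Z:=\langle\sigma,b\rangle$. The variable $\ell_\pi(Z)=\langle\sigma,x\rangle$ is symmetric. Its second moment is $\|x\|_2^2$ and its fourth moment is at most $3\|x\|_2^4$. The Paley–Zygmund inequality gives
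$$\mathbb P\big(\ell_\pi(Z)\ge\epsilon_0/2\big)\ge3/32.$$

By Hoeffding's inequality, for each state $s$,
$$\mathbb E|Z(s)-W(s)|\le\int_B^\infty2e^{-u^2/(2\Gamma^2)}\,du\le2\Gamma e^{-B^2/(2\Gamma^2)}=\epsilon_0/256.$$
Hence $\mathbb E|\ell_\pi(Z-W)|\le\epsilon_0/128$, and $|\ell_\pi(Z-W)|>\epsilon_0/4$ has probability at most $1/32$. It follows that $\ell_\pi(W)\ge\epsilon_0/4$ with probability at least $1/16$.

The reward in line 8 lies in $[-1,1]$. By (3.2), its value under any policy $\pi'$ is a constant plus $\ell_{\pi'}(W)/(2B)$. Given $\sigma$, the learner succeeds with probability at least $3/4$. When both events occur,
$$B\,e(\pi'_t)\ge\ell_{\pi'_t}(W)\ge\epsilon_0/4-2B\alpha=2B\alpha.\qquad\square$$

An error of the median kernel is shared, up to a constant, by a constant fraction of the models. This keeps the number of rounds independent of $\epsilon$.

**Lemma 3.3.** *For every policy $\pi$, the models $P'$ with $\rho_P^\pi(\|P'-P\|_1)\ge e(\pi)/8$ have total weight at least $1/3$.*

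*Proof.* Fix $x=(s,a)$. Two sets of weight above $1/2$ intersect, so $\|Q-P\|_1(x)\le2\delta_P(x)$. By the minimality of $\delta_P(x)$, the models with $\|P'-P\|_1(x)\ge\delta_P(x)$ have weight at least $1/2$. Consequently
$$X(P'):=\rho_P^\pi\big(\min\{2\|P'-P\|_1,\ \|Q-P\|_1\}\big)$$
has $w$-average at least $e(\pi)/2$. Since $0\le X\le e(\pi)$, the set where $X\ge e(\pi)/4$ has weight at least $1/3$. Every model in this set satisfies the claim. □

### 3.4 The Full Bound

**Theorem 3.1** (General Bound)**.** *Under Assumption 3.1, with the parameters (3.1),*
$$N_\eta(3L\epsilon)\le T\,\big(N_0(\alpha)+2M\big).$$

*Proof.* Let $\mathcal L_t(P')$ be the likelihood of the transitions kept in the first $t$ rounds, and put
$$\Phi_t:=\sum_{P'\in\mathcal P}\sqrt{\mathcal L_t(P')/\mathcal L_t(P)}.$$
Then $\Phi_0=|\mathcal P|$ and $\Phi_t\ge1$.

Let $A_\pi(P')\le1$ be the Hellinger affinity between $\rho_P^\pi\otimes P$ and $\rho_P^\pi\otimes P'$. Given the past and both policies of round $t$, the expectation of $\Phi_t/\Phi_{t-1}$ is
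$$\sum_{P'}w(P')\,A_{\pi_t}(P')^M\,A_{\pi'_t}(P')^M\le1.\tag{3.3}$$

Two laws at $L^1$ distance $\Delta$ have affinity at most $\sqrt{1-\Delta^2/4}\le\exp(-\Delta^2/8)$. Suppose that one of the two policies has $e(\pi)\ge2\alpha$. By Lemma 3.3, models of total weight at least $1/3$ then have
$$A_\pi(P')^M\le\exp(-M\alpha^2/128)\le1/2.$$
In that case (3.3) is at most $5/6$.

By Lemma 3.2, in a bad round the expectation of $\Phi_t/\Phi_{t-1}$ given the past is at most $1-1/128$. Jensen's inequality now gives
$$0\le\mathbb E\log\Phi_T\le\log|\mathcal P|-\tfrac1{128}\,\mathbb E[\text{number of bad rounds}].$$
The expected number of bad rounds is therefore at most $T/4$. The output comes from a good round with probability at least $3/4$, and Lemma 3.1 applies. □

## Chapter 4. Analyzing the Risk Criteria

It remains to bound $\Gamma$. A family of $m$ bounded functions always has $\mathrm{fac}=O(\sqrt m)$, but this estimate would only reproduce the exponents of grid search.

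### 4.1 Convex Families

Optimal values are convex in the reward. The following lemma exploits this. It allows the parameters to be placed arbitrarily, which is needed because the certificate will be adapted to $Q$.

**Lemma 4.1.** *Let $U\subset[-1,1]^k$ have $m$ points. Suppose that, for each $s$, the map $u\mapsto V_u(s)$ is convex and 1-Lipschitz on $\mathbb R^k$, and bounded by $C_0$ in absolute value on $U$. Then*
$$\mathrm{fac}\{V_u:u\in U\}\le C\log(2m)\,\max\big\{1,\ m^{1/2-3/(2k)}\big\},$$
*where $C$ depends only on $k$ and $C_0$.*

*Proof.* We show that, for $m\ge m_0(k)$, one can remove $m/16$ points at a cost of $Cm^{1/2-3/(2k)}$. After $O(\log m)$ removals fewer than $m_0$ points remain, and Lemma A.1(i) finishes the proof.

*Step 1: a graph on $U$.* Write $U=\{u_1,\dots,u_m\}$. By the existence theorem for power diagrams with prescribed volumes [21], there are numbers $c_i$ such that each cell
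$$C_i:=\{x\in[0,1]^k:\langle u_i,x\rangle-c_i\ge\langle u_j,x\rangle-c_j\text{ for all }j\}$$
has volume $1/m$. These convex cells tile the cube.

For $j\ne i$, let $A_{ij}$ be the $(k-1)$-dimensional volume of $C_i\cap C_j$. Let $\beta_i$ be that of the part of $C_i$ on the boundary of the cube, so that $\sum_i\beta_i=2k$. For $k=1$, these volumes count points.

The outer normal of $C_i$ on its face with $C_j$ is $n_{ij}:=(u_j-u_i)/\|u_j-u_i\|_2$. The outer normal integrates to zero over the boundary of $C_i$, so
$$\Big\|\sum_jA_{ij}n_{ij}\Big\|_2\le\beta_i.\tag{4.1}$$

Define
$$w_{ij}:=\frac{A_{ij}}{\|u_j-u_i\|_2},\qquad\Delta_if:=\sum_jw_{ij}\big(f(u_j)-f(u_i)\big).$$
If $f$ is convex and 1-Lipschitz, the subgradient inequality at $u_i$ and (4.1) give $\Delta_if\ge-\beta_i$. By symmetry of the weights, $\sum_i\Delta_if=0$. Hence
$$\sum_i|\Delta_if|\le4k.\tag{4.2}$$

*Step 2: most values are close to an average of their neighbors.* Put
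$$a_i:=\sum_jA_{ij},\qquad w_i:=\sum_jw_{ij},\qquad l_i:=\sum_jA_{ij}\|u_j-u_i\|_2.$$
Since $n_{ji}=-n_{ij}$, inequality (4.1) gives
$$\sum_il_i=-2\sum_i\Big\langle u_i,\sum_jA_{ij}n_{ij}\Big\rangle\le4k^{3/2}.$$
By Markov's inequality, a set $I$ of at least $m/2$ indices has both $\beta_i\le8k/m$ and $l_i\le16k^{3/2}/m$.

The isoperimetric inequality gives $a_i+\beta_i\ge cm^{-1+1/k}$. For $m\ge m_0$ and $i\in I$, we therefore have $a_i\ge cm^{-1+1/k}$. Moreover, $a_i^2\le w_il_i$ by Cauchy–Schwarz, and $|\Delta_if|\le a_i$ by the Lipschitz bound. With (4.2), these give
$$\sum_{i\in I}\Big(\frac{\Delta_if}{w_i}\Big)^2\le\sum_{i\in I}|\Delta_if|\,\frac{l_i^2}{a_i^3}\le Cm^{1-3/k}.\tag{4.3}$$
The weights and the set $I$ do not depend on $f$.

*Step 3: removal.* Let $H$ be the stochastic matrix with $H_{ij}=w_{ij}/w_i$ and zero diagonal. Select each index of $I$ independently with probability $1/4$. Let $D$ consist of the selected indices whose row of $H$ puts mass at most $1/2$ on selected indices. By Markov's inequality, $\mathbb E|D|\ge|I|/8$. Fix an outcome with $|D|\ge m/16$.

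Write $g_i:=\Delta_if/w_i$. The identity $f=Hf-g$ on $U$ gives
$$f_D=(\mathrm{Id}-H_{DD})^{-1}H_{DD^c}\,f_{D^c}-(\mathrm{Id}-H_{DD})^{-1}g_D.$$
The matrix $(\mathrm{Id}-H_{DD})^{-1}$ is nonnegative, with row sums at most $2$. Its product with $H_{DD^c}$ is stochastic.

Apply this identity to $f(u)=V_u(s)$ for every $s$. Lemma A.1 and (4.3) yield
$$\mathrm{fac}\{V_u:u\in U\}\le\mathrm{fac}\{V_{u_i}:i\notin D\}+Cm^{1/2-3/(2k)}.\qquad\square$$

### 4.2 Lipschitz Families

The rewards (2.4) are not convex in $y$, so for them we use a simpler estimate.

**Lemma 4.2.** *Let $U$ be the grid of mesh $2^{-n}$ in $[-1,1]^k$. Suppose that, for each $s$, the map $u\mapsto V_u(s)$ is $C_0$-Lipschitz and bounded by $C_0$ in absolute value. Then, with $C$ depending only on $k$ and $C_0$,*
$$\mathrm{fac}\{V_u:u\in U\}\le C(n+1)\max\{1,2^{n(k/2-1)}\}.$$

*Proof.* Link each point of the grid of mesh $2^{-l}$ to a nearest point of the grid of mesh $2^{-l+1}$. This gives $O(2^{lk})$ differences of functions, each bounded by $C2^{-l}$. By Lemma A.1(i), they have $\mathrm{fac}\le C2^{l(k/2-1)}$. Every $V_u$ is a function from level $0$ plus one difference from each later level. Lemma A.1(iii) concludes the proof. □

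### 4.3 The Sample Complexity

Define the *index* of a criterion by
$$\kappa:=\max\{1,d/4\}\ \text{ for (M)},\qquad\kappa:=1\ \text{ for (S)},\qquad\kappa:=\max\{1,k/2\}\ \text{ for (C)}.$$

**Proposition 4.1.** *For every $\epsilon\in(0,1/2]$, the criteria (M), (S) and (C) satisfy Assumption 3.1 with $L=C$ and $\Gamma=C\epsilon^{1-\kappa}\log(1/\epsilon)$.*

*Proof.* The Lipschitz condition on $\eta$ follows from the definitions. Fix a kernel $Q$.

*Case (M).* Let $K$ be the closure of $\{\rho_Q^\pi(\phi)\}_\pi$, and let $K_t$ be its closed $t$-neighborhood. The set $K$ is convex, and its support function is $u\mapsto J_Q^*(\langle u,\phi\rangle)$.

Dudley's theorem [22] states that a convex body of bounded diameter in $\mathbb R^d$ is contained in a polytope with $O(\epsilon^{-(d-1)/2})$ facets, at Hausdorff distance at most $\epsilon$. Applied to $K_\epsilon$, it gives such a polytope $\Pi$ with $K_\epsilon\subseteq\Pi\subseteq K_{2\epsilon}$.

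Scale each outer facet normal $u$ so that $\|u\|_\infty=1$, and let $\mathcal R$ consist of the rewards $\langle u,\phi\rangle$. Since $\|u\|_2\ge1$, the inequalities in item 1 of the assumption imply $\rho(\phi)\in\Pi$. Hence $\eta(\rho)\le\eta_Q^*+C\epsilon$.

The normals lie on the $2d$ faces of $[-1,1]^d$. The map $u\mapsto V_{Q,\langle u,\phi\rangle}(s)$ is a supremum of linear functions with gradients in the unit ball, so it is convex and 1-Lipschitz. Apply Lemma 4.1 on each face, with $k=d-1$ and $m\le C\epsilon^{-k/2}$. For $d\ge4$ we have $m^{1/2-3/(2k)}\le C\epsilon^{1-d/4}$, and for $d<4$ this power is at most $1$. Lemma A.1(iii) combines the faces.

*Case (C).* Take the rewards $r_y$ of (2.4), with $y$ on a dyadic grid of mesh in $(\epsilon/2,\epsilon]$. Item 1 follows by rounding the maximizer in (2.4), because $J_Q^*(r_y)\le\eta_Q^*$. The map $r\mapsto V_{Q,r}$ is 1-Lipschitz in the supremum norm, so Lemma 4.2 gives item 2.

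*Case (S).* Let $\phi_y(s,a):=\mathbb E[(R,(y-R)_+^p)\mid s,a]$. Take the rewards $\langle(\cos4\theta,\sin4\theta),\phi_y\rangle$, with $(y,\theta)$ on a grid of the same mesh in $[-1,1]^2$. Lemma 4.2 with $k=2$ gives item 2.

Suppose that $\rho$ satisfies the inequalities in item 1. Choose a grid value $y$ within $\epsilon$ of $\mathbb E_\rho R$. The point $\rho(\phi_y)$ violates no supporting half-plane of the convex set $\{\rho_Q^\pi(\phi_y)\}_\pi$ by more than $C\epsilon$. It is therefore within $C\epsilon$ of some $\rho_Q^\pi(\phi_y)$. Both measures have mean reward within $C\epsilon$ of $y$, so $\eta(\rho)\le\eta(\rho_Q^\pi)+C\epsilon$. □

**Theorem 4.1** (Risk-Averse Bound)**.** *In the setting of Chapter 2, let $\eta$ be of type (M), (S) or (C), with index $\kappa$. For every finite class $\mathcal P$ and every $\epsilon\in(0,1/2]$,*
$$N_\eta(\epsilon)\le C\log|\mathcal P|\,\big(N_0(\alpha)+\alpha^{-2}\big),\qquad\text{where}\quad\alpha=\frac{c\,(1-\gamma)\,\epsilon^\kappa}{\log^{3/2}\frac1{(1-\gamma)\epsilon}}.$$

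*Proof.* Apply Theorem 3.1 and Proposition 4.1 with $\epsilon/(3L)$ in place of $\epsilon$, and use that $N_0$ is nonincreasing. □

**Corollary 4.1.1** (Risk-Averse Complexity)**.** *If, in addition, $N_0(\alpha)\le A\alpha^{-2}$ for all $\alpha\in(0,1]$ and some $A\ge1$, then*
$$N_\eta(\epsilon)\le\frac{CA\log|\mathcal P|}{(1-\gamma)^2\,\epsilon^{2\kappa}}\,\log^3\frac1{(1-\gamma)\epsilon}.$$

The theorem itself assumes no particular rate. When $\kappa=1$, any polynomial rate for $N_0$ with exponent at least $2$ carries over with the same exponent. This covers the mean-volatility, all Lipschitz criteria of at most four moments, both downside criteria, and mixtures of at most two CVaRs.

## Chapter 5. Lower Bounds

### 5.1 Classes with One Hidden Action

Consider a start state $s_0$ with $m\ge4$ actions, and a probability space $(X,\mu)$ of absorbing states. Each absorbing state has its own actions. Let $g_1,\dots,g_m$ be functions on $X$ such that, for some $\chi,\Lambda>0$,
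$$|g_j|\le\tfrac12,\qquad\mu(g_j)=0,\qquad\mu(g_j^2)=\chi,\qquad\mu\Big(\big(\textstyle\sum_ja_jg_j\big)^2\Big)\le\Lambda\chi\|a\|_2^2\ \text{ for all }a.\tag{5.1}$$
In the model $P_j$, action $j$ leads from $s_0$ to the law $(1+g_j)\mu$, and every other action leads to $\mu$. Let $\mathcal P=\{P_1,\dots,P_m\}$. In the auxiliary model $P_0$, all actions lead to $\mu$.

**Lemma 5.1.** *For this class:*

1. *$N_0(\alpha)\le C\Lambda\alpha^{-2}\log m$ for every $\alpha\in(0,1]$.*
2. *Suppose that $\eta$ is convex and that, under each $P_j$, every policy starting with an action other than $j$ is at least $3\epsilon$-suboptimal. Then $N_\eta(\epsilon)\ge m/(2\chi)$.*

*Proof.* (1) Given a reward $r$, put $W(x):=\max_ar(x,a)$. Passing from $P_0$ to $P_j$ changes only the value of starting with action $j$, and changes it by $\gamma\mu(g_jW)$.

The last condition in (5.1) implies, by duality, that $\sum_j\mu(g_jW)^2\le\Lambda\chi$. So at most $\Lambda\chi/\alpha^2$ indices have $|\mu(g_jW)|>\alpha$.

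Try each of these actions $\lceil C\chi^{-1}\log m\rceil$ times. After action $j$, the mean of $g_j$ is $\chi$ under $P_j$ and zero otherwise. Its second moment is at most $3\chi/2$. By Bernstein's inequality, the tests with threshold $\chi/2$ are all correct with probability at least $3/4$. If a test is positive, the model is known. If none is, an optimal policy for $P_0$ is $\alpha$-optimal.

(2) By convexity, an $\epsilon$-optimal policy for $P_j$ starts with $j$ with probability above $1/2$. It therefore identifies $j$.

Each use of action $j$ contributes $-\mu(\log(1+g_j))\le\chi$ to the Kullback–Leibler divergence between the laws of the observations under $P_0$ and $P_j$. Other actions contribute nothing. By the inequalities of Pinsker and Jensen, the success probability after $n$ episodes, averaged over $j$, is at most $1/m+\sqrt{n\chi/(2m)}$. This reaches $3/4$ only if $n\ge m/(2\chi)$. □

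The next lemma puts the mean-volatility in a convenient form.

**Lemma 5.2.** *Let $p(s,a)\in\mathbb R^k$ and $q(s,a)\in\mathbb R$ be bounded in norm by $C_0$. There are reward laws on $[-1,1]^k$ for which (2.3) equals $-\lambda/4+\lambda\theta^2F(\rho)$. Here $\theta>0$ depends only on $k,\lambda,C_0$, and*
$$F(\rho):=\rho(q)+\|\rho(p)\|_2^2=\max_{y\in\mathbb R^k}\big[\rho(q+2\langle y,p\rangle)-\|y\|_2^2\big].$$

*Proof.* Let $R=\theta p\pm te_1$ with a fair sign, where
$$t^2=\tfrac14+\tfrac\theta\lambda\textstyle\sum_ip_i-\theta^2(\|p\|_2^2+q).$$
For small $\theta$, this is well defined and lies in $[-1,1]^k$. Given $(s,a)$, we have $\mathbb ER=\theta p$ and $\mathbb E[\sum_iR_i-\lambda\|R\|_2^2]=-\lambda/4+\lambda\theta^2q$. Integrating against $\rho$ and adding $\lambda\|\mathbb E_\rho R\|_2^2$ gives the claim. □

### 5.2 Optimality of the Exponents

**Theorem 5.1** (Exponent Lower Bound)**.** *Fix $\gamma$ and one of the following criteria:*

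- *the mean-volatility (2.3) of $k$ streams, for which $d=k+1$;*
- *a mixture of $k$ CVaRs with $\tau_k<\gamma$.*

*For every sufficiently small $\epsilon$, there are known reward laws and a class with $|\mathcal P|\le C\epsilon^{-k}$ such that*
$$N_0(\alpha)\le C\alpha^{-2}\log(1/\epsilon)\ \text{ for all }\alpha\in(0,1],\qquad\text{while}\qquad N_\eta(\epsilon)\ge c\,\epsilon^{-2\kappa}.$$

*Proof.* Both criteria are convex in $\rho$. In each case we apply Lemma 5.1 with a constant $\Lambda$.

**Mean-volatility, $k\ge3$.** Let $h=1/n$ for an integer $n\ge2$. Put $y_j:=hj$ for $j\in\{1,\dots,n\}^k$, so that $m=h^{-k}$. Let $D:=k+1$, and let $\mu$ be uniform on the pairs $(w,b)\in[0,1]^k\times[-D,D]$.

In $L^2[-1,1]$, subtract from $|t|$ its projection on the polynomials of degree at most $k$. Let $\psi$ be a positive multiple of the result with $|\psi|\le1/2$, extended by zero. Then
$$\int\psi=0,\qquad\int\psi(t)|t|\,dt>0,\qquad\hat\psi(\xi)=O(|\xi|^{k+1})\ \text{ near }0,$$
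where $\hat\psi$ is the unitary Fourier transform. Define
$$g_j(w,b):=\psi\Big(\frac{\langle w,y_j\rangle-b}{h}\Big).$$
For each $w$, the support in $b$ lies inside $[-D,D]$. So $\mu(g_j)=0$ and $\chi=h\|\psi\|_2^2/(2D)$.

Plancherel's theorem in the variable $b/h$ gives
$$\mu\Big(\big(\textstyle\sum_ja_jg_j\big)^2\Big)=\displaystyle\frac h{2D}\int|\hat\psi(\xi)|^2\int_{[0,1]^k}\Big|\sum_ja_je^{\mathrm i\xi\langle w,j\rangle}\Big|^2dw\,d\xi.$$
In each coordinate of $w$, the exponentials have a common period of length less than $7/|\xi|$. Cover the cube by whole periods and use orthogonality. The inner integral is then at most $(1+7/|\xi|)^k\|a\|_2^2$. The resulting integral over $\xi$ is finite, because $\hat\psi$ vanishes to high order at zero. Thus (5.1) holds with $\Lambda$ independent of $h$.

We now define the rewards. Averaging over $b$ gives
$$\mathbb E_\mu|\langle w,y\rangle-b|\le\Theta(y):=\frac{\mathbb E_\mu\langle w,y\rangle^2+D^2}{2D}\qquad\text{for all }y\in\mathbb R^k,$$
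with equality at each $y_j$. The quadratic $\Psi(y):=\|y\|_2^2-\Theta(y)$ is convex, since $\mathbb E_\mu\langle w,y\rangle^2\le k\|y\|_2^2$. Let $\Psi_i\le\Psi$ be its tangent affine function at $y_i$.

Set $(p,q)=0$ at $s_0$. At the state $(w,b)$, provide actions $(i,\pm)$, with $(p,q)$ determined by
$$\gamma\,(q+2\langle y,p\rangle)=\Psi_i(y)\pm(\langle w,y\rangle-b)\qquad\text{for all }y.$$
These coefficients are bounded independently of $h$, so Lemma 5.2 applies.

Under $P_j$, a policy that starts with another action has $\rho(q+2\langle y,p\rangle)\le\Psi(y)+\Theta(y)$ for all $y$. Hence it has $F\le0$.

Consider instead the policy that starts with $j$ and then plays $(j,\pm)$ with the sign of $\langle w,y_j\rangle-b$. Taking $y=y_j$ shows that it has
$$F\ge\mu\big(g_j\,|\langle w,y_j\rangle-b|\big)=\frac{h^2}{2D}\int\psi(t)|t|\,dt.$$
We can therefore choose $h$ of order $\sqrt\epsilon$. Lemma 5.1 gives
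$$N_\eta(\epsilon)\ge\frac m{2\chi}\ge c\,h^{-(k+1)}\ge c\,\epsilon^{-d/2}.$$

**CVaR mixtures, $k\ge2$.** Give the start state the reward $1$, and put $\tau'_i:=\tau_i/\gamma<1$. If $\nu$ is the discounted law of the later rewards, then $\eta=\max_yf(\nu,y)$, where
$$f(\nu,y):=\sum_i\omega_i\big(y_i-\mathbb E_\nu(y_i-R)_+/\tau'_i\big).$$

Fix numbers $0<t_0<\tau'_1<t_1<\dots<\tau'_k<t_k=1$. For $-1<z_0<\dots<z_k<1$, let $\nu_z$ put mass $t_0$ at $z_0$ and mass $t_i-t_{i-1}$ at $z_i$.

The $i$-th term of $f(\nu_z,\cdot)$ has slope at least $\omega_i(1-t_{i-1}/\tau'_i)>0$ to the left of $z_i$. To the right, its slope is at most $\omega_i(1-t_i/\tau'_i)<0$. Hence, for a constant $c_1>0$,
$$f(\nu_z,y)\le f^*(z)-c_1\|y-(z_1,\dots,z_k)\|_\infty.\tag{5.2}$$
Here the peak value $f^*(z)$ is linear in $z$, with a positive coefficient on $z_0$.

Fix one such vector $\bar z$ and put $\bar f:=f^*(\bar z)$. In a small fixed cube around $(\bar z_1,\dots,\bar z_k)$, take a grid $y_1,\dots,y_m$ of small mesh $h$, so that $m$ is of order $h^{-k}$. Put $\delta:=c_1h/2$. By adjusting $z_0$, we obtain laws $\nu_i^+$ and $\nu_i^-$ that both peak at $y_i$, with peak values $\bar f$ and $\bar f-\delta$.

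Let $\mu$ be uniform on $X=\{-1,1\}^m$, and let $g_j(x):=x_j/2$. Then $\chi=1/4$ and $\Lambda=1$. At the state $x$, action $i$ has reward law $\nu_i^{x_i}$.

Given $y$, let $y_i$ be a nearest grid point in the supremum norm. All other grid points are at distance at least $h/2$ from $y$. By (5.2), every action at $x$ has $f(\cdot,y)\le\bar f-\delta\,\mathbf 1\{x_i=-1\}$.

Under $P_j$, starting with another action thus gives $\eta\le\bar f-\delta/2$. Playing $j$ throughout gives $\eta=\bar f-\delta/4$. With $h$ of order $\epsilon$, Lemma 5.1 yields $N_\eta(\epsilon)\ge c\,\epsilon^{-k}$.

**The remaining cases.** Here $\kappa=1$. Take $m=4$, $\mu$ uniform on $\{-1,1\}$, and $g_j(x)=hx$, so that $\chi=h^2$ and $\Lambda=4$. For the mean-volatility, set $(p,q)=(0,x)$ at $x$ and $(p,q)=0$ at $s_0$. For the CVaR, use reward $1$ at $s_0$ and the law $\nu_1^x$ at $x$, with a fixed small $\delta$. In both cases the hidden action gains at least $ch$. Taking $h$ of order $\epsilon$ gives $N_\eta(\epsilon)\ge c\,\epsilon^{-2}$. □

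### 5.3 The Dependence on the Size of the Class

**Theorem 5.2** (Class-Size Lower Bound)**.** *Fix $\gamma$ and $\lambda>0$, and let $\eta$ be the mean-volatility of one stream. For all integers $n\ge2$ and $m$ with $C\log n\le m\le n$, there are known reward laws and a class such that*
$$\log|\mathcal P|\le9m\log n,\qquad N_0(4/n)\le2n,\qquad N_\eta(c/m^2)\ge\frac{c\,nm}{\log n}.$$

*Proof.* We work with $F$ from Lemma 5.2.

*The class.* Put $K:=n^8$ and $\delta:=1/(3m^2)$. Define points of the plane by $z_0:=(0,-1)$ and $z_j:=(j/m,-(j/m)^2)$ for $1\le j\le m$.

Take three absorbing states whose values of $\gamma(p,q)$ are the vertices of a fixed triangle containing $[-2,2]^2$. Set $(p,q)=0$ at all other states. Each point of the triangle specifies a law on the three states, through its barycentric coordinates.

A model is a pair $(\iota,j^*)$, where $\iota:[m]\to[K]$ is injective and $j^*\in[m]$. The start state has $K$ actions called *arms*. Arm $a$ leads to the law specified by a point $z(a)$:

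- $z(\iota(j))=z_j$ for $j\ne j^*$;
- $z(\iota(j^*))=z_{j^*}+(0,\delta)$;
- $z(a)=z_0$ for every other arm.

The start state also has finitely many *query* actions, indexed by pairs $(f,v)\in\mathbb R^K\times\mathbb R^2$. A query assigns to arm $a$ the score $f(a)+\langle v,z(a)\rangle$. With probability $1/n$ it succeeds, and leads to an absorbing state that displays the first arm of highest score together with its point. Otherwise it leads to a blank absorbing state.

There are at most $mK^m$ models, which gives the bound on $\log|\mathcal P|$.

*Risk-neutral learning.* For any reward in $[-1,1]$, the values of the arms have the form of a score with bounded $(f,v)$. Choose the queries so that each such score is approximated within $1/n$ by one of them, uniformly over arms and points.

Repeating the appropriate query $2n$ times succeeds with probability above $3/4$. It then reveals an arm within $2/n$ of the best arm, and the exact value of that arm. The value of every query action is known within $2/n$ in advance. Choosing the action with the best estimate is $4/n$-optimal.

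*Risk-averse learning.* The arm $\iota(j^*)$ has $F=\delta$, and every other first action has $F\le0$. By convexity, a $\delta/3$-optimal policy identifies this arm. We treat the learner's output as one final pull. We also let every pull reveal the point of the arm, which can only help the learner.

Suppose that there are $N\le c\,nm/\log n$ episodes, including this last one. Attach to each episode a coin that decides whether a query made in it succeeds. With probability at least $9/10$, at most $S:=\lceil10N/n\rceil$ coins indicate success. Fix such coins and the learner's internal randomness. Run the learner with $\iota$ uniform and with no point raised by $\delta$.

Call an index $j$ *touched* if one of the following occurs:

- the arm $\iota(j)$ is pulled or displayed;
- in a successful query with $v_2\ne0$, its score is within $\delta|v_2|$ of the highest score.

If $j$ is not touched, the run in the model $(\iota,j)$ is the same, and the learner fails there. We show that few indices are touched.

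Call the first pull of an arm in the range of $\iota$ a *hit*. A run is determined by the answers to successful queries and by the times and indices of its hits. There are at most $K^2$ possibilities for each answer, and at most $Nm\le n^3$ for each hit.

Put $t:=4S+2$. A description of a run up to its $t$-th hit prescribes $t$ values of $\iota$, so it has probability at most $(2/K)^t$. The probability of $t$ hits is therefore at most
$$K^{2S}(2n^3/K)^t\le K^{2S-t/2}=1/K.$$

There are at most $K^{2S}n^{3t}\le K^{4S+1}$ runs with fewer hits. Fix one. It determines the queries and their highest scores. Let $B_j$ be the set of arms that would meet the second condition for being touched if their point were $z_j$.

For a given arm and query, at most two indices $j$ qualify. Indeed, for any three indices, the middle value of $\langle v,z_j\rangle$ differs from the chord through the other two by at least $|v_2|/m^2>2\delta|v_2|$. Hence $\sum_j|B_j|\le2SK$.

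Put $u:=\lceil(4S+2)\log_2K\rceil\ge32S$. The probability that $\iota(j)\in B_j$ for at least $u$ indices is at most
$$\frac1{u!}\Big(\sum_j\frac{2|B_j|}K\Big)^u\le\frac{(4S)^u}{u!}\le2^{-u}\le K^{-4S-2}.$$

Take a union bound over the runs. Except with probability $2/K$ in total, at most $t+S+u=O(S\log n)$ indices are touched. For suitable constants in the statement, this is at most $m/10$. For uniform $j^*$, the success probability is then at most $1/10+2/K+1/10<3/4$. □

To compare this with Theorem 4.1, take $n=\lceil\epsilon^{-3}\rceil$ and $C\log n\le m\le c\,\epsilon^{-1/2}$. For small $\epsilon$, the upper bound is $O(nm\log n)$ and the lower bound is $\Omega(nm/\log n)$. On these classes Theorem 4.1 is therefore tight up to a factor $\log^2(1/\epsilon)$. The restriction on $m$ is natural, since grid search makes only $\tilde O(\epsilon^{-1/2})$ calls to the learner.

### 5.4 The Variance of the Return

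The last result shows that it matters that risk is measured per step.

**Proposition 5.1.** *For every $m\ge2$, there is a class of $m$ models with $N_0(\alpha)=0$ for all $\alpha$ and with the following property. Maximizing the mean of the discounted return minus $\lambda$ times its variance, to accuracy $\lambda\gamma^4$ with probability $3/4$, requires at least $3m/4-1$ episodes.*

*Proof.* At the start state the reward is zero. Action $i\in[m]$ leads to the state $(i,\xi)$, where $\xi$ is a fair sign and the reward is $\gamma\xi$. The next state is a sign $\xi'$, with reward $\xi'$. The process is then absorbed with reward zero. There are no choices after the first one. In model $j$, we set $\xi'=-\xi$ if $i=j$, and $\xi'=\xi$ otherwise.

Every policy has the same occupancy measure in all models, so $N_0=0$.

The return has mean zero. Its variance is $4\gamma^4$ times the probability of starting with an action other than $j$. A learner must therefore identify $j$. Each episode tests at most one action, so after $n$ episodes its average success probability is at most $(n+1)/m$. □

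## Conclusions

In every finite model class with known reward laws, the mean-volatility can be learned globally from $O(\log|\mathcal P|)$ runs of a risk-neutral learner at nearly the same accuracy, for a fixed discount factor, plus sampling at the usual Monte-Carlo rate. The same holds for Lipschitz criteria of up to four moments, for the two downside criteria, and for mixtures of up to two CVaRs. Beyond these thresholds, risk aversion can cost a polynomial factor, and we have determined its exponent. The return variance, in contrast, can require a number of samples exponential in $\log|\mathcal P|$. This gives a statistical reason to prefer per-step risk measures, in addition to their simpler Bellman equations.

### Future Work

- Theorem 4.1 loses a factor $1-\gamma$ in accuracy. We have not determined the best dependence on the horizon.
- The algorithm enumerates the class and plans globally in a model. Efficient versions would need further assumptions.
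- The risk-neutral learner must accept arbitrary known rewards. Learners that are guaranteed only for a restricted family of rewards are not covered.

## Appendix A. Auxiliary Lemma

**Lemma A.1.** *Let $\mathcal V$ and $\mathcal V'$ be finite families of bounded functions.*

*(i) $\mathrm{fac}(\mathcal V)\le\sup_s\big(\sum_{V\in\mathcal V}V(s)^2\big)^{1/2}$.*

*(ii) Suppose that $\mathrm{fac}(\mathcal V)\le\Gamma$, and that each member of $\mathcal V'$ is a linear combination of members of $\mathcal V$ whose coefficients have $\ell_1$ norm at most $c$. Then $\mathrm{fac}(\mathcal V')\le c\,\Gamma$.*

*(iii) Suppose that $\mathrm{fac}(\mathcal V)\le\Gamma$ and $\mathrm{fac}(\mathcal V')\le\Gamma'$. Then the family consisting of $\mathcal V$, $\mathcal V'$ and all sums $V+V'$ has $\mathrm{fac}\le\Gamma+\Gamma'$.*

*Proof.* For (i), take $b=(V)_{V\in\mathcal V}$ and let the $a_V$ be the coordinate vectors.

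For (ii), form the same combinations of the vectors $a_V$, divide them by $c$, and multiply $b$ by $c$.

For (iii), we may assume $\Gamma,\Gamma'>0$. Put $\theta:=\Gamma/(\Gamma+\Gamma')$. The concatenated map $(b/\sqrt\theta,\ b'/\sqrt{1-\theta})$ has norm at most $\Gamma+\Gamma'$. The sum $V+V'$ is represented by the vector $(\sqrt\theta\,a_V,\ \sqrt{1-\theta}\,a_{V'})$, which has norm at most $1$. Setting either block to zero represents $V$ or $V'$ alone. □
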